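# Uniform Consistency in Null Recurrent Time Series with Arbitrarily Dependent Exogenous Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study kernel estimators with a Harris recurrent regressor when the errors are independent of the regressor but follow no time series model. The main tool is a Bernstein inequality for centred functions dominated by a small function. It holds for every aperiodic Harris chain and every bounded deterministic sequence of time weights, with no condition on return times. It implies that the ratio ergodic theorem for small functions holds along every deterministic set of dates, on the event that the denominator diverges. On a small interval, under standard smoothness conditions, the Nadaraya–Watson estimator attains the i.i.d. uniform rate in the number of visits, up to one additive constant. This holds almost surely for bounded errors, and in probability for errors with bounded moments of order $q>5/2$. On expanding intervals, under a uniform local minorization, we obtain a bound with an additional term. For the Gaussian random walk, no estimator avoids that term, up to logarithmic factors.

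## 1. Introduction

Uniform rates for kernel estimators are well understood for stationary mixing data; see Hansen (2008). For null recurrent Markov regressors, pointwise theory was developed by Karlsen and Tjøstheim (2001) and Karlsen, Myklebust and Tjøstheim (2007). Uniform rates were studied by Gao, Li and Tjøstheim (2011), hereafter GLT, whose paper appeared in revised form as Gao, Kanaya, Li and Tjøstheim (2015). Their basic object is the sum
$$\sum_{t=0}^n L\Big(\frac{X_t-x}{h}\Big)e_t. \tag{1.1}$$
They consider two choices of $\{e_t\}$: a centred i.i.d. sequence independent of $\{X_t\}$, for regression, and the constant sequence, for density estimation. Later work relaxed the independence while keeping a model for the errors. Wang and Chan (2014) allow martingale differences. Duffy (2017) allows short memory linear errors when the regressor is integrated.

We ask the opposite question: what remains if one keeps the independence and drops the model? After conditioning, $\{e_t\}$ is then just a sequence of numbers. It may be a seasonal pattern, a series of breaks, a path of a long memory process, or the indicator of the dates on which data were recorded. The question is whether the chain spreads every such sequence over the state space in proportion to its invariant measure.

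The usual regeneration argument does not decide this. The weights in a cycle depend on the lengths of all earlier cycles, so the cycle sums in (1.1) are no longer i.i.d. There is also reason to expect a negative answer. Ratios of $t$-step transition probabilities of a null recurrent chain need not converge (Dyson's example; see Chung 1967, Section I.10), and the weights could be placed on the bad dates.

We show that the answer is positive on small sets, for every aperiodic Harris chain.

* Weighted sums of a centred function dominated by a small function satisfy a time-uniform Bernstein inequality (Theorem 3.1). For example, take two states of an irreducible, aperiodic, recurrent chain on a countable space, and any deterministic set of dates. Almost surely, either both states are visited finitely often on those dates, or the ratio of the two counts converges to the ratio of the invariant masses (Corollary 3.1).
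* Let $M_n$ be the number of recorded visits to a small interval. Under standard smoothness conditions, the kernel density estimator converges uniformly inside it at rate $(\log M_n/M_n)^{2/5}$, however sparse the dates are, provided $M_n\to\infty$. So does the Nadaraya–Watson estimator, up to an additive constant, if the errors have bounded moments of order $q>5/2$ (Theorems 4.1 and 4.2).
* On expanding intervals $[-T_n,T_n]$, unrestricted dependence has a cost. For the Gaussian random walk and Gaussian errors, it is an extra term of order $T_n^{1/2}n^{-1/4}$, up to logarithms, which no estimator avoids (Theorems 4.3 and 4.4).

The closest statistical results that we know are for i.i.d. regressors. There Efromovich (1999) and Yang (2001) showed that dependence in the errors affects the attainable integrated risk essentially only through the level of the regression function. For Harris chains with constant weights, the self-normalized law of the iterated logarithm is due to Chen (1999b), and Guerre (2004) expresses pointwise rates through numbers of visits. Bernstein inequalities based on regeneration, such as those of Adamczak (2008) and Banerjee and Alquier (2026), involve the tail of the cycle length. Dedecker and Gouëzel (2015) allow general time-dependent functionals, and show that their inequality is equivalent to geometric ergodicity.

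Our proof reduces the problem to an inequality for coin tossing that is related to an estimate of Davie (2007, Proposition 2.2) for Brownian motion. Davie's bound is in terms of elapsed time. We need, and prove, a bound in terms of the total weight actually encountered. For expanding intervals we use a forward and backward martingale argument in the spirit of Lyons and Zheng (1988).

Section 2 collects the Markov chain facts that we use. Section 3 states the main results, Section 4 applies them, and Section 5 concludes. Appendix A proves the coin tossing inequality, and Appendix B contains the remaining proofs.

## 2. Some basic facts on Markov chains

Let $\{X_t,t\ge0\}$ be a Harris recurrent chain on a countably generated state space, with transition kernel $P$, $\sigma$-finite invariant measure $\pi$, and any initial law. There are an integer $k_0\ge1$, a probability measure $\nu$ and a function $0\le s\le1$ with $\pi(s)>0$ such that
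$$P^{k_0}(x,\cdot)\ge s(x)\nu(\cdot)\quad\text{for all }x. \tag{2.1}$$
Positive multiples of such functions $s$ are called *small*, and a set is small if its indicator is. Integrating (2.1) against $\pi$ gives $\pi(s)<\infty$ and $\nu\ll\pi$. If the chain is aperiodic, then $P^{k_0}$ is again Harris recurrent, with the same invariant measure (Meyn and Tweedie 2009, Theorem 9.1.6).

Suppose that $k_0=1$ and $0\le\eta\le s$. The splitting construction (Nummelin 1984, Chapters 4 and 5) adds variables $\zeta_t\in\{0,1\}$ such that
$$\mathbb P(\zeta_t=1\mid X_0,\dots,X_t,\zeta_0,\dots,\zeta_{t-1})=\eta(X_t).$$
When $\zeta_t=1$, the state $X_{t+1}$ is drawn from $\nu$ independently of the past. If $\pi(\eta)>0$, the successive times $\tau_0<\tau_1<\cdots$ at which $\zeta_t=1$ are finite. The cycles $(X_{\tau_{k-1}+1},\dots,X_{\tau_k})$, $k\ge1$, are then i.i.d. and independent of the initial segment, and
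$$\mathbb E\sum_{t=\tau_0+1}^{\tau_1}f(X_t)=\frac{\pi(f)}{\pi(\eta)},\qquad f\ge0. \tag{2.2}$$

Our rates are stated in terms of numbers of visits. Suppose the chain is $\beta$-null recurrent in the sense of Karlsen and Tjøstheim (2001). Then the number of visits to a small set up to time $n$, divided by $n^\beta L_s(n)$ for a slowly varying $L_s$, converges in law to a strictly positive limit; see also Chen (1999a). This converts our rates into deterministic ones.

**Example 2.1.** Consider the two examples of GLT, with centred, finite variance innovations whose density is bounded away from zero on compact sets. They are the random walk, and the threshold autoregression that agrees with it outside a compact set. Both are aperiodic, and every compact interval is small with $k_0=1$. For the random walk, $\pi$ is Lebesgue measure and $n^\beta L_s(n)\asymp\sqrt n$.

## 3. Main results

Throughout, $C$ denotes a finite non-random constant that may change from line to line. We let $\mathcal S\subset\{0,1,\dots\}$ be any deterministic set of observation dates, and write $\mathcal S_n=\mathcal S\cap[0,n]$.

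**Assumption A1.** The chain is aperiodic and Harris recurrent, and satisfies (2.1).

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Let A1 hold, let $|g|\le s$ and $\pi(g)=0$, and let $\{u_t\}$ be a deterministic sequence in $[-1,1]$. Then, for all $v\ge0$ and $y\ge1$,*
$$\mathbb P\Big\{\exists n:\ \Big|\sum_{t=0}^nu_tg(X_t)\Big|>C_0k_0(\sqrt{vy}+y),\quad\sum_{t=0}^n|u_tg(X_t)|\le v\Big\}\le8k_0e^{-y}. \tag{3.1}$$

**Corollary 3.1.** *Let A1 hold. Let $f_1,f_2$ be bounded in absolute value by a multiple of $s$, with $f_2\ge0$ and $\pi(f_2)>0$. Put $S_n(f)=\sum_{t\in\mathcal S_n}f(X_t)$. Up to null sets, the event $\{S_n(f_2)\to\infty\}$ does not depend on $f_2$. Almost surely on this event,*
$$\frac{S_n(f_1)}{S_n(f_2)}=\frac{\pi(f_1)}{\pi(f_2)}+O\bigg(\sqrt{\frac{\log\log S_n(f_2)}{S_n(f_2)}}\bigg). \tag{3.2}$$

**Remark 3.1.** (i) Neither the horizon nor the return times enter (3.1). The order in (3.2) is already attained by i.i.d. sequences.

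(ii) When every date is observed, the ratio ergodic theorem holds for all $\pi$-integrable functions. Along a general $\mathcal S$ it does not, so smallness cannot be replaced by integrability.

To see this, let the chain move from a state $0$ into loop $j\ge0$ with probability proportional to $2^{-j^2}$. Loop $0$ has length one. Loop $j\ge1$ is a deterministic path of length $2d_j$ back to $0$, with midpoint $c_j$. The law of the starting time of the first loop with index at least $j$ depends only on $d_1,\dots,d_{j-1}$. Choose $d_j>d_{j-1}$ so that this time is less than $d_j$ with probability at least $1-2^{-j}$. That loop has index exactly $j$ with probability $1-O(4^{-j})$.

By the Borel–Cantelli lemma, for all large $j$ the chain visits $c_j$, and not $0$, during $[d_j,2d_j)$. Thus along $\mathcal S=\bigcup_j[d_j,2d_j)$ it visits $\{c_1,c_2,\dots\}$ infinitely often and $0$ finitely often, although $\pi\{c_1,c_2,\dots\}\le\pi\{0\}$.

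From now on the state space is $\mathbb R$.

**Assumption A2.** There is a compact interval $\mathcal C$ such that $s\ge b1_{\mathcal C}$ for some $b>0$, $\pi(\mathcal C)>0$, and $\pi$ has a bounded density $p$ on $\mathcal C$. We normalize $\pi$ by $\pi(\mathcal C)=1$.

Let $L$ be a Lipschitz function on $\mathbb R$ that vanishes outside $[-1,1]$. Define
$$\mathcal V_n=\{t\in\mathcal S_n:X_t\in\mathcal C\},\qquad M_n=\#\mathcal V_n,\qquad\bar e_n=\frac1{M_n}\sum_{t\in\mathcal V_n}e_t,$$
$$\Phi_n(x,h)=\frac1{M_nh}\sum_{t\in\mathcal S_n}L\Big(\frac{X_t-x}h\Big)e_t,\qquad p_L(x,h)=\int L(z)p(x+hz)\,dz.$$
For $2<q\le\infty$, put
$$\mu_n=1\vee\Big(\frac1{M_n}\sum_{t\in\mathcal V_n}|e_t|^q\Big)^{1/q},\qquad\ell_n=\log(M_n\mu_n).$$
When $q=\infty$, this means $\mu_n=1\vee\max_{t\in\mathcal V_n}|e_t|$.

**Theorem 3.2.** *Let A1 and A2 hold, and let $\{e_t\}$ be any deterministic real sequence. Almost surely on $\{M_n\to\infty\}$, for all large $n$,*
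$$|\Phi_n(x,h)-\bar e_np_L(x,h)|\le C\mu_n\bigg(\sqrt{\frac{\ell_n}{M_nh}}+\frac{M_n^{1/q}\ell_n}{M_nh}\bigg) \tag{3.3}$$
*simultaneously for all $x,h$ with $[x-h,x+h]\subset\mathcal C$ and $M_n^{-1}\le h\le1$. The constant depends only on $k_0,b,\mathcal C,\sup_{\mathcal C}p,L$ and $q$.*

**Remark 3.2.** By conditioning, (3.3) holds for every random sequence $\{e_t\}$ independent of the chain. On a fixed interval, the two cases of GLT are thus instances of one statement: $\bar e_n$ is negligible for centred i.i.d. errors and equals one for the density estimator. The uniformity in $h$ permits data-dependent bandwidths.

For expanding intervals we need a minorization that is uniform in space.

**Assumption A3.** (i) The chain is Harris recurrent, $\pi$ has a bounded positive density $p$ on $\mathbb R$, and for some $c>0$,
$$P(z,dy)\ge c\,1\{|y-z|\le2\}\,dy\quad\text{for all }z.$$
We take $\mathcal C=[0,1)$ in the definitions above, and normalize by $\pi(\mathcal C)=1$.

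(ii) The sequences $T_n\ge1$ and $0<h_n\le1$ are deterministic. With $\delta_n=\inf_{|x|\le T_n+2}p(x)$, they satisfy, for large $n$,
$$\Lambda_n:=(T_n+h_n^{-1})/\delta_n\le n.$$

The radius $2$ can be changed by rescaling. The minorization holds for both chains in Example 2.1. Write
$$\rho_n=\sqrt{\frac{\Lambda_n\log n}{M_n}},\qquad\sigma_n^2=\frac1{M_n}\sum_{t\in\mathcal V_n}e_t^2,\qquad e_n^*=\max_{t\in\mathcal S_n}|e_t|.$$

**Theorem 3.3.** *Let A3 hold, let $L\ge0$ with $\int L=1$, and let $\{e_t\}$ be any deterministic real sequence. Almost surely, for all large $n$ with $M_n\ge1$,*
$$\sup_{|x|\le T_n}\Big|\frac{\Phi_n(x,h_n)}{p_L(x,h_n)}-\bar e_n\Big|\le C(\sigma_n\rho_n+e_n^*\rho_n^2). \tag{3.4}$$

**Remark 3.3.** Theorem 4.1 of GLT, for $e_t\equiv1$, is stated without a term in $T_n$. Its proof uses their Lemma B.1, a moment bound for kernel sums over a cycle that is uniform in $x$. For the random walk that bound cannot hold. At fixed $h$, the cycle sum has constant positive mean and vanishes with probability tending to one as $|x|\to\infty$. Its second moment is therefore unbounded, by the Cauchy–Schwarz inequality. We do not use that lemma.

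## 4. Applications in density and regression estimation

Let $K$ be a symmetric Lipschitz probability density vanishing outside $[-1,1]$. In Theorems 4.1 and 4.2, $\mathcal D$ is a compact subset of the interior of $\mathcal C$. The bandwidth $h=h_n$ may depend on the data, and we assume that almost surely
$$M_n\to\infty,\qquad h\to0,\qquad M_nh/\log M_n\to\infty. \tag{4.1}$$
Define
$$\hat p_n(x)=\frac1{M_nh}\sum_{t\in\mathcal S_n}K\Big(\frac{X_t-x}h\Big),\qquad r_n=h^2+\sqrt{\frac{\log M_n}{M_nh}}.$$

**Theorem 4.1.** *Let A1, A2 and (4.1) hold, and let $p$ be twice continuously differentiable on $\mathcal C$. Then*
$$\sup_{x\in\mathcal D}|\hat p_n(x)-p(x)|=O(r_n)\quad a.s.$$

Next consider the model $Y_t=m(X_t)+e_t$, where the process $\{e_t\}$ is independent of the process $\{X_t\}$. The errors need not be centred, stationary or mixing. The Nadaraya–Watson estimator is
$$\hat m_n(x)=\frac{\sum_{t\in\mathcal S_n}K((X_t-x)/h)Y_t}{\sum_{t\in\mathcal S_n}K((X_t-x)/h)}.$$

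**Theorem 4.2.** *Let A1, A2 and (4.1) hold. On $\mathcal C$, let $p$ be positive and Lipschitz, and let $m$ be twice continuously differentiable.*

*(i) If the errors are uniformly bounded, then*
$$\sup_{x\in\mathcal D}|\hat m_n(x)-m(x)-\bar e_n|=O(r_n)\quad a.s. \tag{4.2}$$

*(ii) If $\sup_t\mathbb E|e_t|^q<\infty$ for some $q>2$, and almost surely $M_n^{1-2/q}h\ge\log M_n$ for large $n$, then the left side of (4.2) is $O_P(r_n)$.*

**Remark 4.1.** (i) The choice $h\asymp(\log M_n/M_n)^{1/5}$ gives $r_n\asymp(\log M_n/M_n)^{2/5}$. This is the optimal rate for $M_n$ i.i.d. observations (Stone 1982). With this bandwidth, part (ii) applies whenever $q>5/2$. If the chain is $\beta$-null recurrent and all dates are observed, $r_n$ is $O_P\big((\log n/(n^\beta L_s(n)))^{2/5}\big)$.

(ii) An additive constant is unavoidable, since moving a constant from $m$ to the errors leaves the data unchanged. It cancels in every contrast $\hat m_n(x)-\hat m_n(x')$. If the errors are centred and $\sup_t\sum_{t'}|\mathrm{Cov}(e_t,e_{t'})|<\infty$, then $\mathbb E[\bar e_n^2\mid X]\le C/M_n$, and $\bar e_n$ can be omitted in part (ii).

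**Theorem 4.3.** *Let A3 hold and take $h=h_n$. Let $p$ be Lipschitz on $\mathbb R$, and let $m$ have bounded first and second derivatives. There is $c_0>0$ such that almost surely, for all large $n$ with $\rho_n\le c_0$,*
$$\sup_{|x|\le T_n}|\hat m_n(x)-m(x)-\bar e_n|\le C\Big(\frac{h_n^2}{\delta_n}+(1+\sigma_n)\rho_n+e_n^*\rho_n^2\Big).$$

For example, let $\{X_t\}$ be a random walk with standard normal steps, observed at all dates. Let each $e_t$ be standard normal, with any joint law. Then $\sigma_n=O_P(1)$, $e_n^*=O_P(\sqrt{\log n})$ and $\sqrt n/M_n=O_P(1)$. For $h_n=(\log n/\sqrt n)^{1/5}$ and $T_n\le\sqrt n/\log^2n$, we obtain
$$\sup_{|x|\le T_n}|\hat m_n(x)-m(x)-\bar e_n|=O_P\bigg(\Big(\frac{\log n}{\sqrt n}\Big)^{2/5}+\frac{\sqrt{T_n\log n}}{n^{1/4}}\bigg). \tag{4.3}$$
The proof of Theorem 3.3 treats each $n$ separately, so (4.3) also holds when the joint law of the errors changes with $n$. The second term does not arise for short memory errors (Duffy 2017). It is necessary here.

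**Theorem 4.4.** *Let $\{X_t\}$ be a random walk with standard normal steps and $X_0=0$. There is an absolute constant $c_1>0$ with the following property. For each $n\ge2$ there is a centred Gaussian vector $(e_0,\dots,e_n)$ with unit variances, independent of the walk, such that for $1\le T\le\sqrt n$,*
$$\inf_{\hat\Delta}\ \sup_{|m'|,|m''|\le1}\ \mathbb P_m\Big\{|\hat\Delta-(m(T)-m(0))|\ge\frac{c_1\sqrt T}{n^{1/4}\log n}\Big\}\ge\frac14.$$
*The infimum is over all estimators based on $(X_t,Y_t)_{t\le n}$, including those that know the law of the errors.*

**Remark 4.2.** In this model, and up to logarithmic factors, the usual rate $n^{-1/5}$ therefore survives unrestricted error dependence on intervals of length up to $n^{1/10}$, and on no longer ones.

## 5. Conclusions

On a small set, an aperiodic Harris chain distributes any bounded deterministic sequence of weights according to its invariant measure, with a Bernstein bound on the discrepancy. Kernel regression there needs no model for exogenous errors beyond a moment bound, except to identify the level, and the observation dates may be arbitrarily sparse as long as the visits accumulate. On expanding intervals, unrestricted dependence costs a power of the length. We have not closed the logarithmic gap between (4.3) and Theorem 4.4, and we have not studied limit distributions.

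## Appendix A: Useful results on coin tossing

For a finitely supported function $H$ on $\mathbb Z$, put
$$DH(i)=H(i)-H(i-1),\qquad BH(i)=\tfrac12\big(H(i)+H(i-1)\big).$$
The operators $B$ and $D$ are convolutions and commute. In this appendix $\|\cdot\|$ is the $\ell^1$ norm, and all constants are absolute.

The first lemma says that a nonnegative function cannot have much variation at places where it is steep relative to its size. It is a discrete relative of the inequalities of Glaeser (1963) and Ghisi and Gobbino (2013).

**Lemma A.1.** *If $H\ge0$ is finitely supported and $\delta>0$, then*
$$\sum_i\big(|DH(i)|-\delta BH(i)\big)^+\le8\delta^{-2}\|D^3H\|.$$

**Proof.** Write $d_i=DH(i)$ and $c_i=d_i-d_{i-1}$. Let $J=\{\alpha+1,\dots,\gamma\}$ be a maximal interval on which $d_i>0$, and put $V_J=\sum_{i\in J}|c_{i+1}-c_i|$. Since $c_{\gamma+1}<0$, we have $c_i\le V_J$ on $J$. Since $d_\alpha^+=0$, for $i\in J$,
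$$d_i^2=\sum_{j=\alpha+1}^i(d_j-d_{j-1}^+)(d_j+d_{j-1}^+)\le V_J\sum_{j=\alpha+1}^i(d_j+d_{j-1}^+)\le2V_J\,BH(i).$$
The last step uses $H(\alpha)\ge0$.

If $d_i>\delta BH(i)$, it follows that $H(i)\le2BH(i)\le4V_J/\delta^2$. As $H$ increases on $J$, the sum of $d_i$ over all such $i\in J$ is at most the value of $H$ at the last of them, and hence at most $4V_J/\delta^2$. Now sum over $J$, using $\sum_JV_J\le\|D^3H\|$. The indices with $d_i<0$ are handled by reflecting $H$. ∎

**Lemma A.2.** *Let $w_k:\mathbb Z\to[0,1]$, $k\ge1$, be arbitrary, and let $0<\lambda\le1/2$. Define $G_0=1_{\{0\}}$ and $G_k=(1-\lambda w_k)BG_{k-1}$. Then*
$$\sum_{k\ge1}\sum_iw_k(i)|DG_{k-1}(i)|\le C_1\lambda^{-1/2}.$$

**Proof.** Put $\kappa_0=-G_0$ and $\kappa_k=\lambda w_kBG_{k-1}$ for $k\ge1$. Since $\|\kappa_k\|=\|G_{k-1}\|-\|G_k\|$ for $k\ge1$,
$$G_k=-\sum_{j=0}^kB^{k-j}\kappa_j,\qquad\sum_{j\ge0}\|\kappa_j\|\le2. \tag{A.1}$$
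The binomial law $B^rG_0$ is unimodal, with maximum at most $(r+1)^{-1/2}$. Hence
$$\|DB^rG_0\|\le2(r+1)^{-1/2},\qquad\|D^3B^rG_0\|\le C(r+1)^{-3/2}. \tag{A.2}$$
The second bound follows from the first by splitting $r$ into three nearly equal parts.

Let $r_0=\lfloor1/(2\lambda)\rfloor$. Put $H_k=B^{r_0}G_{k-r_0}$ for $k\ge r_0$, and $H_k=0$ otherwise. Because $(1-\lambda)^{r_0}\ge1/2$, we have $0\le H_k\le2G_k$. Moreover, $H_k$ is the part of the sum in (A.1) with $k-j\ge r_0$. Therefore (A.2) gives
$$\sum_k\|D(G_k-H_k)\|\le C\sum_{r<r_0}(r+1)^{-1/2}\le C\lambda^{-1/2},$$
$$\sum_k\|D^3H_k\|\le C\sum_{r\ge r_0}(r+1)^{-3/2}\le C\lambda^{1/2}.$$
For any $\delta>0$ we have, pointwise,
$$w_k|DG_{k-1}|\le|D(G_{k-1}-H_{k-1})|+\big(|DH_{k-1}|-\delta BH_{k-1}\big)^++2\delta\lambda^{-1}\kappa_k.$$
By Lemma A.1, the sum over $k$ and $i$ is at most $C(\lambda^{-1/2}+\delta^{-2}\lambda^{1/2}+\delta\lambda^{-1})$. Take $\delta=\lambda^{1/2}$. ∎

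Let $\varepsilon_1,\varepsilon_2,\dots$ be independent fair signs, and let $R_k=\#\{j\le k:\varepsilon_j=1\}$. In the next lemma each weight depends on the sign that it multiplies, so the sum is in general not a martingale.

**Lemma A.3.** *Let $a(k,i)\in[-1,1]$ be any deterministic array, and put $a_k=a(k,R_k)$. For $v\ge0$ and $y>0$,*
$$\mathbb P\Big\{\exists n:\ \Big|\sum_{k=1}^na_k\varepsilon_k\Big|>C_2(\sqrt{vy}+y),\quad\sum_{k=1}^n|a_k|\le v\Big\}\le4e^{-y}.$$

**Proof.** By monotone convergence in the horizon, we may assume that $a(k,\cdot)=0$ for large $k$. Let $\lambda=4C_1^2\theta^2$, where $0<\theta\le\theta_0$ and the absolute constant $\theta_0$ ensures $\theta,\lambda\le1/2$. Write $\mathbb E_{j,i}$ for expectation when the walk starts from $R_j=i$. For bounded $\psi$, define
$$Q\psi(j,i)=\mathbb E_{j,i}\sum_{k>j}a_k\varepsilon_k\psi(k,R_k)\prod_{l=j+1}^k(1-\lambda|a_l|).$$
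Take $w_k=|a(k,\cdot)|$ in Lemma A.2, so that $G_k(i)=\mathbb E[1\{R_k=i\}\prod_{l\le k}(1-\lambda|a_l|)]$. The $k$th term of $Q\psi(0,0)$ equals
$$-\tfrac12\sum_ia(k,i)(1-\lambda w_k(i))\psi(k,i)\,DG_{k-1}(i).$$
The same computation applies from every starting point, after translating the array. Lemma A.2 thus gives $\theta\|Q\psi\|_\infty\le\frac14\|\psi\|_\infty$.

As in Khasminskii's lemma, form the series $U=\sum_{r\ge0}(\theta Q)^r1$. It satisfies $U=1+\theta QU$ and $2/3\le U\le4/3$. Conditioning on the first step in $QU$ yields
$$U(j,i)=\mathbb E_{j,i}\big[(1-\lambda|a_{j+1}|)(1+\theta a_{j+1}\varepsilon_{j+1})U(j+1,R_{j+1})\big]+\lambda\mathbb E_{j,i}|a_{j+1}|.$$
Consequently
$$U(n,R_n)\prod_{k\le n}(1-\lambda|a_k|)(1+\theta a_k\varepsilon_k)$$
is a nonnegative supermartingale.

We have $1+z\ge e^{z-z^2}$ for $|z|\le1/2$, and $1-z\ge e^{-2z}$ for $0\le z\le1/2$. The maximal inequality therefore gives
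$$\mathbb P\Big\{\exists n:\ \theta\sum_{k\le n}a_k\varepsilon_k-(1+8C_1^2)\theta^2\sum_{k\le n}|a_k|\ge y\Big\}\le2e^{-y}.$$
Take $\theta=\min(\theta_0,\sqrt{y/v})$, and repeat the argument for $-a$. ∎

## Appendix B: Proofs of the main results

We use the following form of the inequality of Freedman (1975). If a martingale $Z_n$ starts from zero and has increments bounded by one, then
$$\mathbb P\{\exists n:\ |Z_n|>2(\sqrt{vy}+y),\ \langle Z\rangle_n\le v\}\le2e^{-y}. \tag{B.1}$$

**Proof of Theorem 3.1.** Each of the $k_0$ subsequences $\{X_{r+k_0t}\}_{t\ge0}$ is a Harris chain with kernel $P^{k_0}$. By the triangle inequality and a union bound, it suffices to treat $k_0=1$.

Split the chain with $\eta=|g|$. Denote the two sums in (3.1) by $S_n$ and $V_n$, and put
$$S_n'=\sum_{t\le n}u_t\zeta_t\,\mathrm{sgn}\,g(X_t),\qquad V_n'=\sum_{t\le n}|u_t|\zeta_t.$$
Both $S_n'-S_n$ and $V_n'-V_n$ are martingales for the filtration $\sigma(X_0,\dots,X_{n+1},\zeta_0,\dots,\zeta_n)$. Their increments are bounded by one, and their predictable variations are at most $V_n$. By (B.1), outside an event of probability $4e^{-y}$,
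$$V_n\le v\quad\Longrightarrow\quad|S_n'-S_n|\le2(\sqrt{vy}+y)\ \text{ and }\ V_n'\le2v+3y. \tag{B.2}$$
If $\pi(|g|)=0$, then $\nu\ll\pi$ and invariance show that at most one $\zeta_t$ equals one. Thus $|S_n'|\le1$, and (B.2) suffices.

Suppose that $\pi(|g|)>0$, and put $\varepsilon_k=\mathrm{sgn}\,g(X_{\tau_k})$ for $k\ge1$. The pairs $(\tau_k-\tau_{k-1},\varepsilon_k)$ are i.i.d. and independent of $\tau_0$. By (2.2) and $\pi(g)=0$,
$$\mathbb P(\varepsilon_1=\pm1)=\mathbb E\sum_{t=\tau_0+1}^{\tau_1}\zeta_t1\{\pm g(X_t)>0\}=\frac{\pi(g^\pm)}{\pi(|g|)}=\frac12.$$

Let $\{\xi_j^+\}$ and $\{\xi_j^-\}$ be i.i.d. sequences with the conditional laws of $\tau_1-\tau_0$ given $\varepsilon_1=1$ and $\varepsilon_1=-1$, respectively. Take them independent of each other, of $\tau_0$ and of the signs. Set
$$\tau(k,i)=\tau_0+\sum_{j=1}^i\xi_j^++\sum_{j=1}^{k-i}\xi_j^-,\qquad0\le i\le k.$$
Then $(\tau_k,\varepsilon_k)_{k\ge1}$ has the same law as $(\tau(k,R_k),\varepsilon_k)_{k\ge1}$, since each new sign selects the next unused length of its own type.

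Given $\tau_0$ and the two sequences of lengths, the array $a(k,i)=u_{\tau(k,i)}$, extended by zero, is deterministic, and the signs remain independent and fair. Apply Lemma A.3 with $2v+3y$ in place of $v$. The term at $\tau_0$ contributes at most one to $S_n'$. Hence, outside a further event of probability $4e^{-y}$,
$$V_n'\le2v+3y\quad\Longrightarrow\quad|S_n'|\le1+C(\sqrt{vy}+y).$$
Together with (B.2) and $y\ge1$, this proves (3.1). ∎

**Proof of Corollary 3.1.** For $f=f_1$ or $f_2$, let $g=f-s\,\pi(f)/\pi(s)$. Apply Theorem 3.1 to a small multiple of $g$, with $u_t=1_{\mathcal S}(t)$, $v=2^r$ and $y=2\log r$. By the Borel–Cantelli lemma, almost surely for all large $r$,
$$|S_n(g)|\le C\sqrt{2^r\log r}\quad\text{whenever }S_n(s)\le2^r.$$
On $\{S_n(s)\to\infty\}$ it follows that
$$\frac{S_n(f)}{S_n(s)}=\frac{\pi(f)}{\pi(s)}+O\bigg(\sqrt{\frac{\log\log S_n(s)}{S_n(s)}}\bigg).$$
This gives $S_n(f_2)\to\infty$ and (3.2). On the complementary event $S_n(f_2)$ is bounded, because $f_2\le Cs$. ∎

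**Proof of Theorem 3.2.** By scaling and taking positive and negative parts, we may assume that $0\le L\le1$. For $[x-h,x+h]\subset\mathcal C$, put
$$f=L((\cdot-x)/h),\qquad g=f-\pi(f)1_{\mathcal C}.$$
Then $\pi(g)=0$, $|g|\le1_{\mathcal C}\le s/b$ and $\pi(f)\le Ch$. The left side of (3.3) equals $(M_nh)^{-1}|\sum_{t\in\mathcal S_n}e_tg(X_t)|$.

*Step 1: bounded weights.* Let $|u_t|\le1$, and put
$$W_n=\sum_{t\le n}|u_t|1_{\mathcal C}(X_t),\qquad V_n=\sum_{t\le n}|u_tg(X_t)|\le W_n.$$
Fix an integer $r\ge1$ and $y\ge1$. Apply Theorem 3.1 to $bg$, with weights $u_t$ and $|u_t|$ and with $v=1,2,4,\dots,2^r$. Outside an event of probability $Cre^{-y}$, both $|\sum_{t\le n}u_tg(X_t)|$ and $|\sum_{t\le n}|u_t|g(X_t)|$ are at most $C(\sqrt{V_ny}+y)$ whenever $W_n\le2^r$.

Since $|g|\le g+2\pi(f)1_{\mathcal C}$, we then have $V_n\le C(\sqrt{V_ny}+y+hW_n)$, and so $V_n\le C(hW_n+y)$. Hence
$$\Big|\sum_{t\le n}u_tg(X_t)\Big|\le C\big(\sqrt{hW_ny}+y\big)\quad\text{whenever }W_n\le2^r. \tag{B.3}$$

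*Step 2: general weights.* Give a date $t\in\mathcal S$ level $0$ if $|e_t|\le1$, and level $l\ge1$ if $2^{l-1}<|e_t|\le2^l$. Let $u_t^{(l)}=2^{-l}e_t$ on dates of level $l$, and zero elsewhere.

For each $r$, take a $2^{-4r}$-net, with at most $C2^{8r}$ points, in the set of pairs $(x,h)$ with $[x-h,x+h]\subset\mathcal C$ and $2^{-r}\le h\le1$. Use (B.3) at every point of the net and for every $u^{(l)}$, with $y=10(r+l)$. The exceptional probabilities are summable over $r$ and $l$. Almost surely, all these bounds therefore hold for large $r$.

Choose $r$ with $2^{r-1}<M_n\le2^r$, and let $N_l$ be the number of dates of level $l$ in $\mathcal V_n$. If $N_l>0$, then $2^l\le2M_n^{1/q}\mu_n$, and so $r+l\le C\ell_n$. For finite $q$, Markov's inequality gives $N_l\le M_n\min\{1,(2^{1-l}\mu_n)^q\}$. Because $q>2$,
$$\sum_l2^l\sqrt{N_l}\le C\mu_n\sqrt{M_n},\qquad\sum_{l:N_l>0}2^l\le4M_n^{1/q}\mu_n.$$
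Both bounds are immediate for $q=\infty$. Multiplying (B.3) by $2^l$ and summing over the nonempty levels gives, on the net,
$$\Big|\sum_{t\in\mathcal S_n}e_tg(X_t)\Big|\le C\mu_n\big(\sqrt{M_nh\ell_n}+M_n^{1/q}\ell_n\big).$$

*Step 3: removing the net.* Moving $(x,h)$ to the nearest point of the net changes $h$ by at most a factor of two, and changes $g$ by at most $C2^{-2r}1_{\mathcal C}$. Since $\sum_{t\in\mathcal V_n}|e_t|\le M_n\mu_n$, the sum changes by at most $C\mu_n$. This proves (3.3). ∎

**Proof of Theorem 3.3.** Replace $e_t$ by $e_t1_{\mathcal S}(t)$, and drop the index $n$ from $T_n,h_n,\delta_n,\Lambda_n$. The normalization of $\pi$ gives $\delta\le1$. Construct the chain with i.i.d. Bernoulli$(4c)$ variables $\zeta_t$, so that $X_{t+1}$ is uniform on $[X_t-2,X_t+2]$ when $\zeta_t=1$.

*Step 1: reduction to finitely many functions.* Put
$$I_i=[i,i+1),\qquad f_i=\frac{1_{I_i}}{\pi(I_i)},\qquad k_x=\frac{L((\cdot-x)/h)}{h\,p_L(x,h)}.$$
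We must bound $\sum_{t\le n}e_t(k_x-f_0)(X_t)$. Let $\mathcal F$ consist of the $f_i$ for which $I_i$ meets $[-T,T]$, and the $k_x$ with $x$ in an $n^{-2}$-net of $[-T,T]$. Then $\#\mathcal F\le Cn^3$. Since $\|k_x-k_{x'}\|_\infty\le C\Lambda^2|x-x'|$ and $\Lambda\le n$, passing to the net changes the sum by at most $C\Lambda e_n^*$.

*Step 2: a variable that is centred backwards in time.* Let $f\in\mathcal F$, with $f=f_j$, or $f=k_x$ and $x\in I_j$. Consider the list $f_0,f_{\pm1},\dots,f_j,f$, whose indices run from $0$ to $j$. For each such index $i$, let $g_i$ be the next member of the list minus $f_i$. Then $\pi(g_i)=0$, the function $g_i$ vanishes outside $[i-1,i+2]$, and $g:=\sum_ig_i=f-f_0$. Define
$$\varphi_t=c^{-1}\zeta_t\sum_ig_i(X_t)1_{I_i}(X_{t+1}).$$
Every point of $I_i$ is within distance $2$ of every point of $[i-1,i+2]$. Thus, for bounded $\psi$,
$$\mathbb E_z[\varphi_0\psi(X_1)]=\sum_ig_i(z)\int_{I_i}\psi(y)\,dy.$$
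In particular,
$$\mathbb E_z\varphi_0=g(z),\qquad\int\pi(dz)\,\mathbb E_z[\varphi_0\psi(X_1)]=0. \tag{B.4}$$

At most four of the $g_i$ are nonzero at any point, and the supremum norms of the members of the list sum to at most $C\Lambda$. Hence $|\varphi_t|+|g(X_t)|\le C\Lambda$. Bounding the square of each member by its supremum times the member itself, we also get, for any sequence $\{u_t\}$,
$$\sum_{t\le n}u_t^2\big(\varphi_t^2+g(X_t)^2\big)\le C\Lambda V(u),\qquad V(u):=\max_{f'\in\mathcal F}\sum_{t\le n}u_t^2f'(X_t). \tag{B.5}$$

*Step 3: exponential bounds.* Let $\{u_t\}$ be deterministic, with $u^*=\max_{t\le n}|u_t|>0$. Let $|\theta|\le c'/(\Lambda u^*)$, where $c'$ is so small that all factors below lie in $[1/2,3/2]$. By the first identity in (B.4) and Markov's inequality, for every $z$,
$$\mathbb P_z\Big\{\prod_{t\le n}\big(1+\theta u_t(g(X_t)-\varphi_t)\big)\ge n^{10}\Big\}\le n^{-10}.$$
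Write $\mathbb P_\pi=\int\pi(dz)\mathbb P_z$, a $\sigma$-finite measure. By the second identity, the invariance of $\pi$ and induction on $k$,
$$\mathbb E_\pi\Big[\prod_{t\le k}(1+\theta u_t\varphi_t);\ X_{k+1}\in dy\Big]=\pi(dy).$$
This product changes only at times $k$ with $|X_{k+1}|\le T+1$, and $\pi[-T-1,T+1]\le Cn$. A union bound over $k\le n$ gives
$$\mathbb P_\pi\Big\{\prod_{t\le n}(1+\theta u_t\varphi_t)\ge n^{10}\Big\}\le Cn^{-8}.$$

Use both bounds for all $f\in\mathcal F$, for $u_t=e_t$ and $u_t=e_t^2$, and for $\theta=\pm2^{-k}c'/(\Lambda u^*)$ with $0\le k\le n$. The exceptional measures are summable in $n$. Take logarithms of the two products, add them, and use (B.5). For $\pi$-almost every $z$, we find that $\mathbb P_z$-almost surely, for large $n$,
$$\theta\sum_{t\le n}u_tg(X_t)\le20\log n+C\theta^2\Lambda V(u).$$
Since $V(u)\le Cn\Lambda u^{*2}$, the grid of values of $|\theta|$ extends below $\sqrt{\log n/(\Lambda V(u))}$. Optimizing over it yields
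$$\max_{f\in\mathcal F}\Big|\sum_{t\le n}u_t(f-f_0)(X_t)\Big|\le C\big(\sqrt{\Lambda V(u)\log n}+\Lambda u^*\log n\big). \tag{B.6}$$

Take $u_t=e_t^2$. As $V(e^2)\le e_n^{*2}V(e)$, (B.6) gives
$$V(e)\le M_n\sigma_n^2+C\big(e_n^*\sqrt{\Lambda V(e)\log n}+e_n^{*2}\Lambda\log n\big).$$
Hence $V(e)\le2M_n\sigma_n^2+Ce_n^{*2}\Lambda\log n$. Substituting this into (B.6) with $u_t=e_t$, and dividing by $M_n$, proves (3.4) for $\pi$-almost every starting point.

*Step 4: any initial law.* For each fixed $t_0$, the same argument applies to sums over $t_0\le t\le n$, given $X_{t_0}=z$, for $\pi$-almost every $z$. Now let $t_0-1$ be the first time at which $\zeta_t=1$. This time is finite, and given its value, $X_{t_0}$ has a Lebesgue density. Since $p>0$, the state $X_{t_0}$ avoids the exceptional $\pi$-null sets. The earlier terms contribute at most $Ct_0\Lambda e_n^*$, which is eventually at most $\Lambda e_n^*\log n$. ∎

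**Proof of Theorem 4.1.** Apply Theorem 3.2 with $L=K$, $e_t\equiv1$ and $q=\infty$. By the symmetry of $K$, $p_K(x,h)=p(x)+O(h^2)$ uniformly on $\mathcal D$. ∎

**Proof of Theorem 4.2.** Let $\Phi_n$ be formed with $L=K$, and let $\hat p_n^{(1)}$ be defined as $\hat p_n$ with $zK(z)$ in place of $K(z)$. Taylor's formula gives
$$\hat m_n(x)-m(x)-\bar e_n=\frac{(\Phi_n-\bar e_np_K)-\bar e_n(\hat p_n-p_K)}{\hat p_n}+h\,m'(x)\frac{\hat p_n^{(1)}}{\hat p_n}+O(h^2). \tag{B.7}$$
By Theorem 3.2 with constant weights, uniformly on $\mathcal D$ and almost surely, $\hat p_n-p_K=O(r_n)$ and $\hat p_n^{(1)}=O(h+r_n)$. The second bound uses $\int zK(z)dz=0$ and the Lipschitz property of $p$. In particular, $\hat p_n$ is eventually bounded away from zero.

Condition on the errors, apply (3.3) to $\Phi_n-\bar e_np_K$, and note that $|\bar e_n|\le\mu_n$. Taking $q=\infty$ proves (i).

For (ii), independence gives $\mathbb E[\mu_n^q\mid X]\le1+\sup_t\mathbb E|e_t|^q$. Thus $\mu_n=O_P(1)$ and $\ell_n=O_P(\log M_n)$. The bandwidth condition gives
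$$\frac{M_n^{1/q}\log M_n}{M_nh}\le\sqrt{\frac{\log M_n}{M_nh}},$$
and the result follows from (B.7). ∎

**Proof of Theorem 4.3.** The expansion (B.7) now holds uniformly on $[-T_n,T_n]$. Theorem 3.3 with constant weights gives $\hat p_n/p_K=1+O(\rho_n)$, which is at least $1/2$ if $c_0$ is small. Apply the theorem also conditionally on the errors, and use $|\bar e_n|\le\sigma_n$. The first term of (B.7) is then $O(\sigma_n\rho_n+e_n^*\rho_n^2)$.

For the second term, put $\tilde K(z)=(1+z)K(z)$. This is a Lipschitz probability density, with $p_{\tilde K}\le2p_K$ and $|p_{\tilde K}-p_K|\le Ch_n$. Theorem 3.3 for $\tilde K$ gives
$$\frac{\hat p_n^{(1)}}{\hat p_n}=\frac{p_{\tilde K}}{p_K}\big(1+O(\rho_n)\big)-1=O\Big(\frac{h_n}{\delta_n}+\rho_n\Big).$$
Substituting into (B.7) completes the proof. ∎

**Proof of Theorem 4.4.** Let $J$ be the least integer with $2^J>n$. With independent standard normal variables $\xi_{j,k}$, put
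$$e_t=J^{-1/2}\sum_{j=0}^{J-1}\xi_{j,\lfloor t/2^j\rfloor}.$$
Fix a smooth function $\psi$ supported in $[0,2]$ with $\psi(1)=1$. We compare $m\equiv0$ with $m_*(x)=a\psi(x/T)$.

Write $v_t=m_*(X_t)$, so that $v_0=0$. For $k2^j\le n$, let $b_{j,k}=v_{k2^j}-v_{(k-1)2^j}$ if $k$ is odd, and $b_{j,k}=0$ if $k$ is even. Removing the binary digits of $t$ one at a time gives
$$v_t=\sum_{j=0}^{J-1}b_{j,\lfloor t/2^j\rfloor}.$$
Given the walk, replacing $0$ by $m_*$ thus has the same effect on the data as shifting each $\xi_{j,k}$ by $\sqrt J\,b_{j,k}$. The Kullback–Leibler divergence between the two laws of the data is therefore at most $\frac J2\sum_{j,k}\mathbb Eb_{j,k}^2$.

For $t\ge1$, the density of $X_t$ is at most $t^{-1/2}$. Also $\|m_*(\cdot+z)-m_*\|_2\le|z|\,\|m_*'\|_2$ and $m_*(z)^2\le|z|\,\|m_*'\|_2^2$. Hence, for $t,r\ge1$,
$$\mathbb E(v_{t+r}-v_t)^2\le rt^{-1/2}\|m_*'\|_2^2,\qquad\mathbb Ev_r^2\le\sqrt r\,\|m_*'\|_2^2.$$
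It follows that $\sum_k\mathbb Eb_{j,k}^2\le3\sqrt n\,\|m_*'\|_2^2$ for each $j$. The divergence is thus at most $CJ^2\sqrt n\,a^2/T$.

Take $a=c''\sqrt T/(n^{1/4}J)$, with $c''$ a small absolute constant. Then $|m_*'|,|m_*''|\le1$, and the divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. The two values of $m(T)-m(0)$ differ by $a$. Under at least one of the two laws, any estimator therefore errs by at least $a/2$ with probability at least $1/4$. Since $J\le C\log n$, the theorem follows. ∎
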